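\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ID}{\mathrm{ID}}
\newcommand{\tid}{\theta_{\mathrm{id}}}
\newcommand{\wtrek}{w_{\mathrm{trek}}}
\newcommand{\Iwh}{\mathcal{I}^{\mathrm{wh}}}
\DeclareMathOperator{\lm}{in}

\title{Identifying Causal Effects by Row Reduction}
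\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear structural causal model with latent confounding, one would like to recover the direct causal effects from the observed covariances by formulas of low degree. The main theorem of Hollering, Misra and Sturma states that formulas of a fixed degree can be found in quasi-polynomial time. We give a short proof that they can be found in deterministic polynomial time. The proof uses only linear algebra: inserting an edge transforms the covariance matrix affinely, and this yields a small set of points on which all candidate formulas can be tested. Our algorithm keeps the recursion of the original one and replaces its Gr\"obner basis step. We also show that this step has to be replaced, since it can produce polynomials with exponentially many terms.
\end{abstract}

\section{Introduction}

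A causal effect is identifiable if the assumptions of a causal model allow one to recover it from the distribution of the observed variables. Identifiability has to be settled before an effect can be estimated, and it may fail when there are unobserved common causes. We study this question for linear structural causal models \citep{wright1934,bollen1989}. Such a model is specified by a mixed graph $G=(V,D,B)$ with directed edges $D$ and bidirected edges $B$. The observed vector $X=(X_v)_{v\in V}$ satisfies $X=\Lambda^\top X+\varepsilon$. Here, the matrix $\Lambda=(\lambda_{uv})$ of direct causal effects is supported on $D$, and the covariance matrix $\Omega=(\omega_{uv})$ of the noise $\varepsilon$ is supported on $B$ and the diagonal. Thus $X$ has covariance matrix
\begin{equation}\label{eq:cov}
  \Sigma=(\sigma_{uv})=(I-\Lambda)^{-\top}\Omega(I-\Lambda)^{-1}.
\end{equation}
The graph is \emph{rationally identifiable} if $\Lambda$ and $\Omega$ are rational functions of $\Sigma$.

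\begin{example}\label{ex:iv}
The instrumental variable model has edges $1\to2\to3$ and $2\leftrightarrow3$. The polynomial $\lambda_{23}\sigma_{12}-\sigma_{13}$ vanishes for all parameter values, whereas $\sigma_{12}$ does not. This ``identifying polynomial'' of degree two gives the formula $\lambda_{23}=\sigma_{13}/\sigma_{12}$.
\end{example}

Rational identifiability can be decided with Gr\"obner bases \citep{garcia2010}, and the best known general bound for deciding identifiability is exponential \citep{doerfler2024}. Polynomial-time methods include the half-trek criterion \citep{foygel2012} and the auxiliary cutset criterion \citep{kumor2020}, which are sufficient but not necessary. Complete polynomial-time methods are available when the directed edges form a tree \citep{gupta2024,zander2026}.

\citet{hollering2026} proposed to bound the degree of the formulas. They identify one parameter at a time and let each formula use the parameters found before it. The least degree that suffices for all parameters is denoted by $\ID_G$. Their main result (Theorem~1.2, in full Theorem~5.1) concerns an algorithm that takes an acyclic mixed graph $G$ and a degree $d$. It states that the answer is ``yes'' if $G$ is rationally identifiable with $\ID_G\le d$, that the answer is ``no'' if $G$ is not rationally identifiable, and that the complexity is
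\begin{equation}\label{eq:quasi}
  O\left(d|V|^5(3d|V|)^{4\alpha d^2\log(3d|V|)}\right).
\end{equation}
Throughout, $\alpha\ge2$ is an exponent for which the reduced row echelon form of an $n\times n$ matrix can be computed with $O(n^\alpha)$ arithmetic operations. Their argument combines weighted homogenization, elimination orders, a complexity estimate for weighted Gr\"obner bases \citep{faugere2016}, and the asymptotics of the superfactorial.

We need none of these tools. We keep the recursion over the parameters, but search for each formula by solving a linear system. This gives the following stronger statement.

\begin{theorem}\label{thm:intro}
Given an acyclic mixed graph $G=(V,D,B)$ and an integer $d\ge1$, Algorithm~\ref{alg:main} answers ``yes'' if $G$ is rationally identifiable with $\ID_G\le d$, and ``no'' otherwise. It is deterministic and uses
\[
  O\left(d|V|^4(2|V|)^{2\alpha d}\right)
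\]
arithmetic operations. In particular, it satisfies the bound~\eqref{eq:quasi}.
\end{theorem}

A formula of fixed degree has only polynomially many coefficients, and it is valid when they satisfy certain linear equations. The difficulty is that expanding~\eqref{eq:cov} can produce exponentially many equations. We avoid the expansion by inserting the edges one at a time. For a fixed edge coefficient, an insertion is an affine map, so composing with it does not raise the degree of a polynomial. We can therefore carry along a small set of points that detects all identities of degree at most $d$.

Propagating a basis in this way is a known technique. It goes back to the work of \citet{karr1976} on affine relations among the variables of a program. The version closest to ours is that of \citet{mueller2004}, who propagate points and treat polynomial relations of bounded degree. The identity test of \citet{raz2005} rests on the same principle. Finding the low-degree relations of a parametrization by linear algebra is also standard; see \citet{abbott2017} and \citet{cummings2023}. Our contribution is to observe that the parametrization~\eqref{eq:cov} has the form that the propagation requires.

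The change of algorithm cannot be avoided. We show that the original algorithm, run with $d=2$, computes a polynomial with at least $r!$ terms on a graph with $3r+1$ nodes. Hence it does not satisfy~\eqref{eq:quasi}. The same graphs refute a supplementary claim in Theorem~5.1 of \citet{hollering2026}, namely that their algorithm has complexity $O(d|V|^5)$ on graphs with long treks. We do not claim that bound for our algorithm. Every other assertion of their theorem holds for Algorithm~\ref{alg:main}.

Section~\ref{sec:setup} fixes the definitions, Section~\ref{sec:test} constructs the test points, and Section~\ref{sec:main} presents the algorithm and the full theorem. Section~\ref{sec:comparison} discusses the original algorithm and is not used in the proof of the theorem. Proofs are collected in the Appendix.

\section{Rational Identifiability}\label{sec:setup}

Let $G=(V,D,B)$ be an acyclic mixed graph. We number the nodes as $V=\{1,\dots,p\}$ so that $u<v$ for every edge $u\to v$. The set $\theta$ of parameters consists of the indeterminates $\lambda_{uv}$ for $u\to v\in D$, $\omega_{uv}$ for $u\leftrightarrow v\in B$ with $u<v$, and $\omega_{vv}$ for $v\in V$. Let $\sigma=\{\sigma_{uv}:u\le v\}$ be further indeterminates. Both $\theta$ and $\sigma$ have at most $p^2$ elements.

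Let $\tau\colon\R[\theta,\sigma]\to\R[\theta]$ be the substitution that fixes $\theta$ and replaces $\sigma_{uv}$ by the $(u,v)$ entry of the right-hand side of~\eqref{eq:cov}. This entry is a polynomial because $\Lambda$ is nilpotent. We write $\cI=\ker\tau$. The next two definitions are those of \citet[Section~2]{hollering2026}.

\begin{definition}
A parameter is \emph{rationally identifiable} if it belongs to the field
\[
  K=\{\tau(b)/\tau(a): a,b\in\R[\sigma],\ a\notin\cI\}\subseteq\R(\theta).
\]
The graph $G$ is \emph{rationally identifiable} if $\theta\subseteq K$.
\end{definition}

\begin{definition}
Let $\tid\subseteq\theta$ and $q\in\theta\setminus\tid$. An \emph{identifying polynomial for $q$ over $\tid$} is a polynomial $qa-b\in\cI$ with $a,b\in\R[\tid,\sigma]$ and $a\notin\cI$. If $G$ is rationally identifiable, its \emph{identifying degree} $\ID_G$ is the least $k$ such that, in some ordering of $\theta$, every parameter has an identifying polynomial of total degree at most $k$ over the set of its predecessors.
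\end{definition}

The following lemma shows that parameters may be identified greedily.

\begin{lemma}\label{lem:greedy}
Let $\tid$ be a proper subset of $\theta$.
\begin{itemize}
\item[(i)] If $\tid\subseteq K$ and $q$ has an identifying polynomial over $\tid$, then $q\in K$.
\item[(ii)] If $G$ is rationally identifiable, then some $q\in\theta\setminus\tid$ has an identifying polynomial over $\tid$ of degree at most $\ID_G$.
\end{itemize}
\end{lemma}

\section{Affine Updates and Test Sets}\label{sec:test}

Let $m=|\theta|+|\sigma|$, and view the points of $\R^m$ as triples $(\Lambda,\Omega,\Sigma)$ with $\Omega$ and $\Sigma$ symmetric. Let $\cZ\subseteq\R^m$ be the set of triples that satisfy~\eqref{eq:cov}. Here the parameters take arbitrary real values, so $\Omega$ need not be positive definite. A polynomial lies in $\cI$ if and only if it vanishes on $\cZ$.

\subsection{Affine Updates}

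List the parameters as $q_1,\dots,q_\ell$, starting with all $\omega_{uv}$ and continuing with the $\lambda_{uv}$ in nondecreasing order of $v$. Let $\cZ_i$ be the set of points of $\cZ$ at which $q_{i+1},\dots,q_\ell$ are zero. Then $\cZ_0=\{0\}$ and $\cZ_\ell=\cZ$. For $t\in\R$, let $T_{i,t}\colon\R^m\to\R^m$ be the map that adds $t$ to the coordinate $q_i$, fixes the other parameters, and changes $\Sigma$ as follows:
\begin{itemize}
\item if $q_i=\omega_{uv}$, it adds $t$ to the coordinate $\sigma_{uv}$;
\item if $q_i=\lambda_{uv}$, it replaces $\Sigma$ by $(I+tE_{uv})^\top\Sigma(I+tE_{uv})$, where $E_{uv}$ is the matrix with a one in position $(u,v)$ and zeros elsewhere.
\end{itemize}
In both cases, each coordinate of $T_{i,t}(\xi)$ has degree at most one in $\xi$ and at most two in $t$.

\begin{example}
In Example~\ref{ex:iv}, the update for $\lambda_{23}$ corresponds to replacing $X_3$ by $X_3+tX_2$. It changes three covariances:
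\[
  \sigma_{13}\mapsto\sigma_{13}+t\sigma_{12},\qquad
  \sigma_{23}\mapsto\sigma_{23}+t\sigma_{22},\qquad
  \sigma_{33}\mapsto\sigma_{33}+2t\sigma_{23}+t^2\sigma_{22}.
\]
\end{example}

\begin{lemma}\label{lem:update}
For $i=1,\dots,\ell$, we have $\cZ_i=\{T_{i,t}(\xi):\xi\in\cZ_{i-1},\ t\in\R\}$.
\end{lemma}

\subsection{Test Sets}

Fix $d\ge1$, and let $N$ be the number of monomials of degree at most $d$ in $\R[\theta,\sigma]$. Since $m\le2p^2$,
\begin{equation}\label{eq:N}
  m< N\le(m+1)^d\le(2p)^{2d}.
\end{equation}

\begin{definition}
A \emph{test set} for $Y\subseteq\R^m$ is a subset $P\subseteq Y$ such that every polynomial of degree at most $d$ that vanishes on $P$ also vanishes on $Y$.
\end{definition}

Applying $T_{i,0},\dots,T_{i,2d}$ to a test set for $\cZ_{i-1}$ gives a test set for $\cZ_i$. Discarding redundant points after each step leads to the key result.

\begin{proposition}\label{prop:test}
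A test set for $\cZ$ with at most $N$ points can be computed with $O(d|\theta|N^\alpha)$ arithmetic operations.
\end{proposition}

\section{Degree-Bounded Identification via Linear Systems}\label{sec:main}

Once a test set is known, the search for an identifying polynomial is a linear system with one equation for each test point.

\begin{lemma}\label{lem:system}
Suppose that we are given a test set $P$ for $\cZ$ with $|P|\le N$, a subset $\tid\subseteq\theta$, a parameter $q\notin\tid$, and an integer $1\le k\le d$. With $O(N^\alpha)$ arithmetic operations, we can find an identifying polynomial for $q$ over $\tid$ of degree at most $k$, or decide that none exists.
\end{lemma}

Algorithm~\ref{alg:main} places this search inside the recursion of \citet{hollering2026}.

\begin{algorithm}[ht]
\caption{Degree-bounded identification by row reduction}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE An acyclic mixed graph $G$ and an integer $d\ge1$.
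\STATE Compute a test set $P$ for $\cZ$ by Proposition~\ref{prop:test}, and set $\tid=\emptyset$.
\WHILE{$\tid\neq\theta$}
  \STATE Apply Lemma~\ref{lem:system} to all pairs $(k,q)$ with $1\le k\le d$ and $q\in\theta\setminus\tid$.
  \STATE If no pair yields an identifying polynomial, stop and return ``no''.
  \STATE Choose a successful pair with the least $k$, record its polynomial $g_q$, and add $q$ to $\tid$.
\ENDWHILE
\RETURN ``yes'' and the polynomials $g_q$, $q\in\theta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every acyclic mixed graph $G=(V,D,B)$ and every integer $d\ge1$, the following hold.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg:main} returns ``yes'' if and only if $G$ is rationally identifiable and $\ID_G\le d$. In this case, the largest degree of the returned identifying polynomials equals $\ID_G$.
\item[(ii)] The algorithm uses $O(d|V|^4(2|V|)^{2\alpha d})$ arithmetic operations. This is within the bound~\eqref{eq:quasi}, and within $O(d|V|^5(3d|V|)^{2\alpha dC})$ for every $C\ge1$.
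\end{itemize}
\end{theorem}

The last bound is the one that \citet[Theorem~5.1]{hollering2026} state for graphs whose treks have length at most $C$. Here it holds for all graphs.

\begin{remark}
The recorded polynomials are valid even if the answer is ``no''. Moreover, consider any sequence of parameters in which each has an identifying polynomial of degree at most $d$ over its predecessors. The final set $\tid$ contains the whole sequence, since the first missing member would give a successful pair. Thus the algorithm also finds the formulas for individual effects.
\end{remark}

\begin{remark}
The operation count does not conceal large numbers. At the test points that we construct, all parameters lie in $\{0,\dots,2d\}$, so all coordinates are integers with $O(p\log(2d+1))$ bits. Row reduction over $\mathbb{Q}$ has polynomial bit complexity \citep{edmonds1967}. For fixed $d$, Algorithm~\ref{alg:main} can therefore be run in polynomial time on a Turing machine.
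\end{remark}

\section{Comparison to the Gr\"obner Basis Algorithm}\label{sec:comparison}

We now explain why we did not keep Algorithm~1 of \citet{hollering2026}, which we call the \emph{Gr\"obner basis algorithm}. It gives $\sigma_{uv}$ the weight $\deg\tau(\sigma_{uv})$, or weight one if $\tau(\sigma_{uv})=0$. The largest of these weights is the maximal trek length $\wtrek$. The parameters and a new variable $h$ have weight one, and $\Iwh\subseteq\R[\theta,\sigma,h]$ is the homogenization of $\cI$ for these weights.

Each round runs through the pairs $(k,q)$ with $1\le k\le d\,\wtrek$ and $q\in\theta\setminus\tid$. For a pair, the algorithm computes the set $F_{\le k}$ of elements of weighted degree at most $k$ in the reduced Gr\"obner basis of $\Iwh$. Monomials are compared first by weighted degree, then lexicographically in the variables $\theta\setminus\tid$ with $q$ smallest, and then by a monomial order in the remaining variables. If $F_{\le k}$ contains an element $q'a-b$ with $q'\in\theta\setminus\tid$, $a,b\in\R[\tid,\sigma,h]$ and $a\ne0$, then $q'$ is \emph{accepted}: it joins $\tid$ and a new round begins. The algorithm returns ``yes'' once $\tid=\theta$, and ``no'' if a round accepts nothing.

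The next lemma condenses the argument behind Theorem~4.4 and Corollary~4.5 of \citet{hollering2026}.

\begin{lemma}\label{lem:gb}
If $q'$ is accepted through $q'a-b$, then setting $h=1$ gives an identifying polynomial for $q'$ over $\tid$. Conversely, if $q$ has an identifying polynomial over $\tid$ of weighted degree at most $k$, then the pair $(k,q)$ leads to an acceptance.
\end{lemma}

A polynomial of degree at most $d$ has weighted degree at most $d\,\wtrek$. Hence Lemmas~\ref{lem:greedy} and~\ref{lem:gb} confirm both correctness claims for the Gr\"obner basis algorithm. The problem is its running time. A long trek in one part of the graph makes the algorithm search for formulas of high degree in all other parts.

\begin{proposition}\label{prop:lower}
For every $r\ge2$, there is an acyclic mixed graph with $3r+1$ nodes and $\wtrek=2r-1$ on which the Gr\"obner basis algorithm with $d=2$ computes a basis element with at least $r!$ terms. This holds for all permitted choices of monomial orders.
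\end{proposition}

Buchberger's algorithm and its matrix-based variants list the terms of the basis elements, so they need at least $r!$ steps here. In contrast, the bound~\eqref{eq:quasi} is $\exp(O(\log^2r))$ on these graphs. For large $r$, the graphs also satisfy $\wtrek\ge2d\log(3d|V|)$, which is the hypothesis under which \citet[Theorem~5.1]{hollering2026} claim complexity $O(d|V|^5)$. Both bounds therefore fail for the Gr\"obner basis algorithm.

The gap lies in the use of their Proposition~3.5. It quotes an estimate of \citet{faugere2016} in which the cost is divided by the $\alpha$-th power of the product of all weights. For a truncated computation, this cannot hold uniformly in the weights. Indeed, adding an unused variable of very large weight leaves the computation unchanged but makes the estimate arbitrarily small.

\section{Conclusion}

Identifying formulas of any fixed degree can be found in deterministic polynomial time by row reduction. The only property of the model that matters is that its parametrization is a composition of affine maps, each depending with low degree on a parameter of its own. Our results concern worst-case complexity, and we have not compared the two algorithms experimentally. We leave open whether some algorithm achieves an exponent of $|V|$ that is independent of $d$.

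\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proofs of Sections~\ref{sec:setup} and~\ref{sec:test}}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
(i) Let $qa-b$ be the identifying polynomial. The field $K$ contains $\tid$ and all $\tau(\sigma_{uv})$, so it contains $\tau(a)\ne0$ and $\tau(b)$. Hence $q=\tau(b)/\tau(a)\in K$.

(ii) Take an ordering of $\theta$ that attains $\ID_G$, and let $q$ be its first element outside $\tid$. All predecessors of $q$ lie in $\tid$, so an identifying polynomial over them is also one over $\tid$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
A point of $\cZ$ is determined by its parameters, and $T_{i,t}$ changes these only by adding $t$ to $q_i$. It therefore suffices to show that $T_{i,t}$ maps each $(\Lambda,\Omega,\Sigma)\in\cZ_{i-1}$ into $\cZ$. If $q_i=\omega_{uv}$, then $\Lambda=0$ and $\Sigma=\Omega$, and $T_{i,t}$ preserves both equations. If $q_i=\lambda_{uv}$, then row $v$ of $\Lambda$ is zero, because the edges leaving $v$ come later in the list. Thus $E_{uv}\Lambda=0$ and $I-\Lambda-tE_{uv}=(I-tE_{uv})(I-\Lambda)$. As $E_{uv}^2=0$, we obtain
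\[
  (I-\Lambda-tE_{uv})^{-1}=(I-\Lambda)^{-1}(I+tE_{uv}).
\]
So the right-hand side of~\eqref{eq:cov} at the new parameters is $(I+tE_{uv})^\top\Sigma(I+tE_{uv})$, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
We construct test sets $P_i$ for $\cZ_i$ with $|P_i|\le N$, starting from $P_0=\{0\}$. Given $P_{i-1}$, let
\[
  Q=\{T_{i,t}(\xi):\xi\in P_{i-1},\ t=0,1,\dots,2d\}\subseteq\cZ_i .
\]
Suppose that $f$ has degree at most $d$ and vanishes on $Q$. For $t=0,\dots,2d$, the polynomial $f\circ T_{i,t}$ has degree at most $d$, since $T_{i,t}$ is affine. It vanishes on $P_{i-1}$, and hence on $\cZ_{i-1}$. Now fix $\xi\in\cZ_{i-1}$. The univariate polynomial $t\mapsto f(T_{i,t}(\xi))$ has degree at most $2d$ and vanishes at $2d+1$ values, so it is zero. By Lemma~\ref{lem:update}, $f$ vanishes on $\cZ_i$. Thus $Q$ is a test set for $\cZ_i$.

Let $\nu(\xi)\in\R^N$ list the values at $\xi$ of all monomials of degree at most $d$. Choose $P_i\subseteq Q$ such that the vectors $\nu(\xi)$, $\xi\in P_i$, form a basis of the span of $\nu(Q)$. Then $|P_i|\le N$. If $\deg f\le d$, then $f(\xi)$ is a linear function of $\nu(\xi)$, so $f$ vanishes on $Q$ whenever it vanishes on $P_i$. Hence $P_i$ is a test set for $\cZ_i$.

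Computing one point of $Q$ and its vector $\nu$ takes $O(N)$ operations. To select the basis, we treat one value of $t$ at a time. We append its at most $N$ vectors as columns to those kept so far, row reduce, and keep the points that belong to pivot columns. These are $2d+1$ row reductions of size at most $N\times2N$. Each of the $|\theta|$ steps therefore costs $O(dN^\alpha)$ operations.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
Consider all $g=qa-b$ of degree at most $k$ with $a,b\in\R[\tid,\sigma]$. Since $q$ occurs in neither $a$ nor $b$, the degree condition means that $\deg a\le k-1$ and $\deg b\le k$, and the coefficients of $a$ and $b$ number at most $N$ in total. As $P$ is a test set, $g$ is an identifying polynomial if and only if
\[
  g(\xi)=0\ \text{ for all }\xi\in P
  \qquad\text{and}\qquad
  (a(\xi))_{\xi\in P}\neq0 .
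\]
The first condition is a homogeneous linear system of size at most $N\times N$. One row reduction gives a basis of its solution space. The vector $(a(\xi))_{\xi\in P}$ depends linearly on $g$, so it is nonzero for some solution if and only if it is nonzero for some basis element. Computing it for all basis elements is one product $M_1M_2$ of matrices of size at most $N\times N$. This also costs $O(N^\alpha)$ operations, since $M_1M_2$ is the upper right block of the reduced row echelon form of
$\left(\begin{smallmatrix}I&M_1&0\\0&I&-M_2\end{smallmatrix}\right)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Lemma~\ref{lem:greedy}(i), we have $\tid\subseteq K$ throughout the algorithm. If the answer is ``yes'', then $G$ is therefore rationally identifiable, and the order in which the parameters were added shows that $\ID_G\le\max_q\deg g_q\le d$. Conversely, let $G$ be rationally identifiable with $\ID_G\le d$. By Lemma~\ref{lem:greedy}(ii), every round has a successful pair with $k\le\ID_G$. So the answer is ``yes'' and $\max_q\deg g_q\le\ID_G$.

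(ii) There are at most $|\theta|$ rounds, and each applies Lemma~\ref{lem:system} at most $d|\theta|$ times. Together with Proposition~\ref{prop:test}, this gives $O(d|\theta|^2N^\alpha)$ operations. By $|\theta|\le|V|^2$ and~\eqref{eq:N}, this is $O(d|V|^4(2|V|)^{2\alpha d})$. The two other bounds follow because $2d\log(3d|V|)\ge1$ and $C\ge1$.
\end{proof}

This also proves Theorem~\ref{thm:intro}.

\section{Proofs of Section~\ref{sec:comparison}}

\begin{proof}[Proof of Lemma~\ref{lem:gb}]
In this proof, degrees and homogeneity refer to the weights, and $\lm(f)$ is the leading monomial of $f$. We use two standard facts \citep[Chapter~4]{kreuzer2005}: the reduced Gr\"obner basis $F$ of $\Iwh$ consists of homogeneous polynomials, and a homogeneous $f$ lies in $\Iwh$ if and only if $f|_{h=1}\in\cI$. Write $R=\R[\tid,\sigma,h]$.

The accepted element $q'a-b$ has leading monomial $q'\lm(a)$. If $a$ were in $\Iwh$, the leading monomial of another element of $F$ would divide $\lm(a)$, and $F$ would not be reduced. Hence $a|_{h=1}\notin\cI$, which proves the first claim.

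For the second claim, homogenize the given polynomial. This yields a homogeneous $qa-b\in\Iwh$ of degree at most $k$ with $a,b\in R$ and $a\notin\Iwh$. Replace $a$ by its normal form modulo $F$. All of these properties persist, because in each degree the monomials in $R$ are smaller than all others. Some $g\in F$ has a leading monomial that divides $q\lm(a)$, and it cannot divide $\lm(a)$. Thus $g\in F_{\le k}$, and $\lm(g)$ is $q$ times a monomial in $R$. As $g$ is homogeneous and $q$ is the smallest variable of $\theta\setminus\tid$, every monomial of $g$ lies in $qR$ or in $R$. So $g$ has the form required for acceptance.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $H$ be the graph with nodes $z_1,\dots,z_r,x_1,\dots,x_r,y$, directed edges $x_j\to y$ for all $j$, and a bidirected edge between every two nodes except for the pairs $\{z_i,y\}$. To obtain $G$, add a directed path on $r$ new nodes and join each of them to $z_1$ by a bidirected edge. (These last edges only serve to make the bidirected part connected, so that splitting $G$ into its mixed components does not help.) The covariances within $H$ have weight at most $3$, and the largest weight in $G$ is $\wtrek=2r-1$, attained by the variance of the last node of the path. Write
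\[
  A=(\sigma_{z_ix_j})_{i,j},\quad M=(\sigma_{x_ix_j})_{i,j},\quad
  c=(\sigma_{z_iy})_i,\quad e=(\sigma_{x_jy})_j,\quad \beta=(\lambda_{x_jy})_j,
\]
and let $\theta_y$ consist of the parameters $\lambda_{x_jy}$, $\omega_{x_jy}$ and $\omega_{yy}$.

\emph{Some parameter in $\theta_y$ is accepted.} On $\cZ$ we have $A\beta=c$ and $A=(\omega_{z_ix_j})_{i,j}$. Let $A_1$ be $A$ with its first column replaced by $c$. By Cramer's rule, $\lambda_{x_1y}\det A-\det A_1$ is an identifying polynomial over the empty set. The entries of $A$ and $c$ have weights one and two, respectively, so its weighted degree is $r+1\le2\wtrek$. By Lemma~\ref{lem:gb}, the algorithm cannot stop before it has accepted $\lambda_{x_1y}$. Let $q$ be the first element of $\theta_y$ that is accepted. Setting $h=1$ in the corresponding basis element gives an identifying polynomial $qa-b$ with $a,b\in\R[\theta\setminus\theta_y,\sigma]$. It suffices to show that $a$ has at least $r!$ terms.

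\emph{Reduction to $H$.} Give real values to the parameters that have an index on the path, in such a way that $\tau(a)$ stays nonzero. These values determine the covariances with an index on the path and do not affect the others. Substitute all of these numbers into $a$ and $b$. Every parameter left in $a$ and $b$ is some $\omega_{uv}$ with $u$ and $v$ parentless nodes of $H$. We replace it by $\sigma_{uv}$, which has the same image under $\tau$. These substitutions do not increase the number of terms. Now $a\ne0$ and $b$ are polynomials in the covariances of $H$, and $q\tau(a)=\tau(b)$.

\emph{The determinant of $A$ divides $a$.} Every symmetric matrix $\Sigma$ indexed by the nodes of $H$ with $\det A\ne0$ has the form~\eqref{eq:cov}. Indeed, take $\beta=A^{-1}c$ and $\Omega=(I-\Lambda)^\top\Sigma(I-\Lambda)$, whose entries in the positions $(z_i,y)$ form the vector $c-A\beta=0$. The values of the parameters in $\theta_y$ are then the entries of
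\[
  \beta=A^{-1}c,\qquad e-M\beta,\qquad \sigma_{yy}-2e^\top\beta+\beta^\top M\beta .
\]
Hence the rational function $b/a$ equals one of these entries, and so $b/a=f/(\det A)^2$ for a polynomial $f$. None of the entries is a polynomial: for $A=sI$, $M=I$, $c=(1,\dots,1)^\top$ and all other covariances zero, they equal $1/s$, $-1/s$ and $r/s^2$, which are unbounded as $s\to0$. Thus $(\det A)^2$ divides $af$ but not $f$. The determinant of a matrix of distinct indeterminates is irreducible, so $a=a'\det A$ for a polynomial $a'\ne0$.

\emph{Counting terms.} For a permutation $\pi$ of $\{1,\dots,r\}$, let $\mu_\pi=\prod_i\sigma_{z_ix_{\pi(i)}}$. Choose a lexicographic order $\prec_\pi$ in which the variables of $\mu_\pi$ are the largest, so that $\mu_\pi$ is the leading monomial of $\det A$. Let $\mu'_\pi$ be the leading monomial of $a'$ in this order. Then $\mu_\pi\mu'_\pi$ occurs in $a$, as its leading monomial. For $\rho\ne\pi$ we have $\mu_\rho\prec_\pi\mu_\pi$ and $\mu'_\rho\preceq_\pi\mu'_\pi$, so $\mu_\rho\mu'_\rho\ne\mu_\pi\mu'_\pi$. Therefore $a$ has at least $r!$ terms.
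\end{proof}

\end{document}
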